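# How Much Rank Survives Layer Normalization in Transformers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer layer that is repeated without normalization drives its features to rank one, unless two eigenvalues tie. Dovonon, Bronstein and Kusner showed this for both their smoothing and their sharpening weights, and left the normalized update open. We ask how much rank survives once every layer is normalized. Consider $n$ tokens, $m$ heads acting on separate channels, and symmetric weights. For almost every reversible attention pattern, we prove that almost every input converges to a matrix of rank at most
$$R(n,m)=\min_{s\in\{1,2,\dots\}}\lfloor n/s+m(s-1)\rfloor\approx 2\sqrt{mn}-m .$$
Outside a few small cases, this bound is exact for all sharpening weights with distinct eigenvalues, provided the model is wide enough. Smoothing weights obey a second bound, which depends only on their eigenvalues and holds for any number of tokens. Finally, reversibility is essential. A non-reversible attention matrix arbitrarily close to uniform sends almost every input of a wide model to a regular simplex, of rank $n-1$, and this behavior is stable under perturbation.

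## 1 Introduction

The token representations of a deep Transformer often lose rank from layer to layer (Dong et al., 2021). Dovonon et al. (2024) explained this through the eigenvalues of a simplified layer with fixed attention $A$, fixed weights $H$ and a residual connection. Positive eigenvalues of $H$ (*smoothing*) make all tokens equal. Eigenvalues in $[-1,0)$ (*sharpening*) keep them apart. In both cases, however, the rank falls to one whenever a single eigenvalue of the update dominates. Their experiments indicate that the distinction between smoothing and sharpening persists under Post-LN normalization. Their theory does not cover that case, and they suggest that extending it would require symmetry assumptions.

But what does the rank collapse *to* once the layer is normalized? Normalization rescales each token separately, so there is no longer a fixed spectrum to read the answer from. We answer this question for symmetric weights and reversible attention.

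(a) **A bound for all weights.** The limit has rank at most $R(n,m)$, whatever the width. For one head this equals $\lfloor\sqrt{4n+1}\rfloor-1$.

(b) **Sharpening weights.** The bound is attained, however the distinct eigenvalues are spaced.

(c) **Smoothing weights.** The spacing of the eigenvalues imposes another bound, which no number of tokens can overcome. For one head and $d$ evenly spaced eigenvalues, the largest surviving rank is $\sqrt{2d}+O(1)$.

We then show that a small non-reversible component of attention can prevent rank collapse altogether.

## 2 Background & Related Work

### 2.1 The Normalized Update

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, the tokens. Write $d=mk\ge2$ and split the columns into $m$ blocks of width $k$, so that $X=[X^1,\dots,X^m]$. We study the Post-LN update
$$X_\ell=F(X_{\ell-1}),\qquad F(X)=\mathsf N\big(X+[A_1X^1H_1,\dots,A_mX^mH_m]\big).\tag{2.1}$$
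Each $A_h$ is a positive row-stochastic attention matrix, and $H_h\in\mathbb R^{k\times k}$ combines the value and projection weights of head $h$. The map $\mathsf N$ scales every row to unit length, and sends a zero row to a fixed unit vector. As in Wu et al. (2024), we omit centering, gain and bias. The features therefore lie in $\mathcal S=(S^{d-1})^n$.

For $m=1$, eq. (2.1) is the update of Dovonon et al. (2024) followed by normalization. For $m>1$ it corresponds to their multi-head parameterization with an orthogonal value matrix, written in rotated coordinates.

### 2.2 Measuring Rank Collapse

**Definition 1 (Effective rank; Roy & Vetterli, 2007).** Let $\sigma_i$ be the singular values of $X$ and put $p_i=\sigma_i/\sum_j\sigma_j$. Then $\operatorname{erank}(X)=\exp(-\sum_ip_i\log p_i)$.

Rank collapse means $\operatorname{erank}(X_\ell)\to1$. Effective rank is continuous on $\mathcal S$. Since $\sum_i\sigma_i^2=n$, Jensen's inequality gives
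$$\Big(\sum_i\sigma_i\Big)^2\Big/\,n\le\operatorname{erank}(X)\le\operatorname{rank}(X).\tag{2.2}$$

### 2.3 The Theory of Normalized Attention

**Collapse to rank one.** With identity value weights, symmetric interactions and $d\ge3$, tokens reach consensus from almost every input (Markdahl et al., 2018; Geshkovski et al., 2025). Thunberg & Sidorenko (2026) study the discrete-time version. For general symmetric value weights, Altafini (2026) analyzes the stability of consensus and bipartite equilibria, both of rank one.

**Escaping rank one.** Wu et al. (2024) construct value weights for causal attention with equilibria of every rank. They prove that a set of inputs of positive measure avoids rank one, but not that the equilibria of high rank attract. Súkeník et al. (2026) preserve a given input using value weights tailored to it. Yi (2026) finds stable separated clusters in causal attention, and Sidorenko & Thunberg (2026) find attracting rotations for non-symmetric interactions. We know of no earlier sharp law for the surviving rank in terms of the numbers of tokens and heads.

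**Square-root bounds.** For one head, fixed reversible attention and scalar $H$, eq. (2.1) ascends a factorized semidefinite program (Boumal et al., 2016). Such a program has an optimum whose rank satisfies $r(r+1)/2\le n$ (Barvinok, 1995; Pataki, 1998). Our dimension count is modeled on theirs. For non-scalar $H$, however, the objective is not a function of $XX^\top$, and attracting points need not be global optima. Theorem 2 shows that their bound then fails by a factor approaching $\sqrt2$.

## 3 How Much Rank Survives?

### 3.1 Preliminaries

We first show that the update increases an energy. We then bound the rank of every point at which this ascent can stop.

**Assumption 1.** Each $H_h$ is symmetric, with eigenvalues in $(-1,1)\setminus\{0\}$.

We call the weights *sharpening* if all these eigenvalues are negative, and *smoothing* if all are positive.

Let $\mathcal W$ be the vector space of tuples $W=(W_1,\dots,W_m)$ of symmetric $n\times n$ matrices with $W_1\mathbf 1=\dots=W_m\mathbf 1$. Put $S_h=X^hH_hX^{h\top}$.

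**Assumption 2 (Reversible attention).** For some entrywise positive $W\in\mathcal W$, each $A_h$ is the row normalization of the matrix
$$(\hat W_h)_{ij}=(W_h)_{ij}\,e^{\beta(S_h)_{ij}},$$
where either **(F)** $\beta=0$, or **(S)** $\beta>0$ and $m=1$.

Case (F) is fixed attention. It consists of all positive attention matrices that are reversible for a common stationary distribution. Case (S) is input-dependent softmax attention with an arbitrary symmetric positional bias. Its query–key matrix is tied to $H$, as in the gradient-flow models of Sander et al. (2022) and Geshkovski et al. (2025). Both assumptions hold throughout this section.

Let $\phi(t)=(e^{\beta t}-1)/\beta$, with $\phi(t)=t$ when $\beta=0$. Define the energy
$$\Phi(X)=\tfrac12\sum_{h,i,j}(W_h)_{ij}\,\phi\big((S_h)_{ij}\big).$$
A *second-order point* is a critical point of $\Phi$ on $\mathcal S$ whose Hessian is negative semidefinite.

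**Proposition 1.** **(1)** For every input, $\Phi(X_\ell)$ is nondecreasing and $X_\ell$ converges to a critical point $X_\infty$. **(2)** For almost every input, $X_\infty$ is a second-order point. **(3)** A critical point with negative definite Hessian attracts a neighborhood of itself.

All proofs are in the Appendix.

### 3.2 The Rank of the Features

**Theorem 1.** Fix the weights $H_1,\dots,H_m$. For almost every $W$ in case (F), and for every $W$ in case (S), almost every input satisfies
$$\operatorname{rank}(X_\infty)\le R(n,m):=\min_{s\in\{1,2,\dots\}}\Big\lfloor\frac ns+m(s-1)\Big\rfloor .$$

By eq. (2.2), the same bound holds for $\lim_\ell\operatorname{erank}(X_\ell)$. The AM–GM inequality and the choice $s=\lceil\sqrt{n/m}\rceil$ give
$$2\sqrt{mn}-m-1<R(n,m)\le2\sqrt{mn}.\tag{3.1}$$
For one head, $r\le R(n,1)$ is equivalent to $\lfloor(r+1)^2/4\rfloor\le n$. Hence $R(n,1)=\lfloor\sqrt{4n+1}\rfloor-1$.

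The square root comes from a count. At a critical point of rank $r$, there are about $r^2/(4m)$ independent ways to mix the columns that cost no energy to second order. Normalization must block all of them, and it supplies only $n$ constraints.

### 3.3 Sharpening Weights

To match the bound we need examples that do not depend on exact ties.

**Definition 2 (Surviving rank).** Given the weights, rank $r$ *survives* if there is a nonempty open set of positive $W\in\mathcal W$ such that, for each of them in case (F), a nonempty open set of inputs has $\operatorname{rank}(X_\infty)\ge r$.

**Theorem 2.** Let $n\ge6m$ and $k\ge4$. Suppose the weights are sharpening and each $H_h$ has distinct eigenvalues. Then the largest surviving rank is exactly $\min\{d,R(n,m)\}$. If $d\ge R(n,m)$, the open sets can be chosen so that also
$$\operatorname{erank}(X_\infty)>R(n,m)-2m-2 .$$

For example, a layer with the shape of ViT-B has $n=197$, $m=12$ and $d=768$. Its largest surviving rank is $85$. With a single head it is $27$.

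### 3.4 Smoothing Weights

For a positive definite $H$ with eigenvalues $\eta_1\ge\dots\ge\eta_k$, define the relative gaps $\delta_{lj}=1-\eta_j/\eta_l$ and the two indices
$$\kappa_-(H)=\max\Big\{j:\sum_{l<j}\delta_{lj}<1\Big\},\qquad \kappa_+(H)=\max\Big\{j:\sum_{l<j}\frac{\delta_{lj}}{1+\delta_{lj}}\le1\Big\}.$$
Both sums are nondecreasing in $j$.

**Theorem 3.** Suppose the weights are smoothing.

**(1)** For every $n$, every $W$ and almost every input, the rows of $X^h_\infty$ lie in the span of the top $\kappa_+(H_h)$ eigenvectors of $H_h$. In particular, $\operatorname{rank}(X_\infty)\le\sum_h\kappa_+(H_h)$.

**(2)** If $m=1$ and $H$ has distinct eigenvalues, then every rank $r\le\kappa_-(H)$ survives once $n\ge2r^2$.

The two thresholds agree to first order in the gaps, and they can be very close.

**Corollary 1.** Let $m=1$ and $\eta_l=1-l/(d+1)$. Let $j$ be the largest integer with $j(j+1)\le2d$. For every $n\ge4d$, the largest surviving rank is $j$, $j+1$ or $j+2$.

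At $d=768$ this rank lies between $38$ and $40$, however long the sequence is. If we flip the sign of the same weights, Theorem 2 shows that all $768$ dimensions survive in sufficiently long sequences. So the sign of the eigenvalues has a large effect on the limiting rank, an effect that the unnormalized model does not show.

Theorem 3 also shows that the consensus results for identity weights are special. Any $H$ with distinct eigenvalues that is close enough to $\eta I$, with $0<\eta<1$, has $\kappa_-(H)=d$. Full rank then survives on $2d^2$ tokens.

## 4 An Attention Pattern that Prevents Rank Collapse

Can fixed attention do better than Theorem 1 if it is not reversible? Let $J=\mathbf 1\mathbf 1^\top/n$ and $P=I-J$. For a skew-symmetric $K$ with $K\mathbf 1=0$, put
$$A=J+I-e^{\varepsilon K}.\tag{4.1}$$
For small $\varepsilon>0$, this matrix is positive, doubly stochastic and nearly uniform. We use it in every head, with $H_h=-I$. Write $\operatorname{vol}(X)$ for the $(n-1)$-dimensional volume of the convex hull of the tokens. If $n\le d+1$, it is positive for almost every input.

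**Theorem 4.** Let $3\le n\le d+1$. There is an explicit $K$ such that the following hold for every sufficiently small $\varepsilon>0$.

**(1)** If $\operatorname{vol}(X_0)>0$, then $X_\ell X_\ell^\top\to\frac n{n-1}P$. The tokens thus approach the shape of a regular simplex, and $\operatorname{erank}(X_\ell)\to n-1$.

**(2)** For all $v_0,\gamma>0$ there are $L$ and $\zeta>0$ with the following property. If $\operatorname{vol}(X_0)\ge v_0$ and
$$X_\ell=\mathsf N(X_{\ell-1}-AX_{\ell-1}+E_\ell),\qquad\|E_\ell\|\le\zeta,$$
then $\operatorname{erank}(X_\ell)\ge n-1-\gamma$ for all $\ell\ge L$.

The errors $E_\ell$ are arbitrary. They can represent small input-dependent or layer-dependent changes to attention and weights, or a small feed-forward branch. In particular, part (2) applies to sharpening weights near $-I$ that satisfy Assumption 1. For such weights and the shape of ViT-B, almost every reversible pattern leaves rank at most $85$, while eq. (4.1) keeps the effective rank near $196$ at all large depths.

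The mechanism is that normalization increases the volume whenever the token lengths differ. The rotation $e^{\varepsilon K}$ makes them differ unless the simplex is regular. The first step is analogous to the determinant inequality of Joudaki et al. (2023) for normalized multilayer perceptrons.

## 5 Discussion

With reversible attention, normalization replaces collapse to rank one by collapse to rank at most about $2\sqrt{mn}$. Sharpening weights attain this value, smoothing weights are further limited by their eigenvalue gaps, and non-reversible attention can escape the bound.

These results describe the most rank that attention can retain. They do not predict the rank in a trained model, and we have not quantified the open sets or the rates of convergence. The upper bounds assume tied weights and do not cover Pre-LN, channel-dependent gains or feed-forward layers. Finally, $\kappa_-$ and $\kappa_+$ can be far apart when the spectrum has large gaps, and the exact surviving rank for such smoothing weights remains open.

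# Appendix

## A Proofs

Matrix norms and inner products are Frobenius. Let $D=D(X)$ be the diagonal matrix of the common row sums of the $\hat W_h$. Define
$$\mathcal L_XZ=DZ+[\hat W_1Z^1H_1,\dots,\hat W_mZ^mH_m],\qquad g(X)=\mathcal L_XX=DX+\nabla\Phi(X).$$
Then $F=\mathsf N\circ g$. Thus $g(X)=C(X)F(X)$, where $C(X)$ is the diagonal matrix of row norms of $g(X)$. We have $-D\preceq\hat W_h\preceq D$, so Assumption 1 gives $\mathcal L_X\succeq c_0I$ on $\mathcal S$ for a constant $c_0>0$.

At a critical point there is a diagonal matrix $\Lambda$ with
$$\hat W_hX^hH_h=\Lambda X^h\quad\text{for all }h.\tag{A.1}$$
The tangent space is $T=\{\xi:\xi_i\perp x_i\text{ for all }i\}$. Write $\dot S_h=\xi^hH_hX^{h\top}+X^hH_h\xi^{h\top}$. The Hessian on $T$ is
$$\mathcal Q(\xi)=\sum_h\operatorname{tr}(\xi^{h\top}\hat W_h\xi^hH_h)-\operatorname{tr}(\xi^\top\Lambda\xi)+\frac\beta2\sum_{h,i,j}(\hat W_h)_{ij}(\dot S_h)_{ij}^2.\tag{A.2}$$
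Let $\mathcal M:T\to T$ be the derivative of $g$ followed by projection onto $T$. The derivative of $D$ contributes only normal components. Hence $\mathcal M$ is symmetric and
$$\langle\xi,\mathcal M\xi\rangle=\mathcal Q(\xi)+\langle\xi,(D+\Lambda)\xi\rangle\ge\langle\xi,\mathcal L_X\xi\rangle\ge c_0\|\xi\|^2.\tag{A.3}$$

### Proof of Proposition 1

We adapt the arguments of Absil et al. (2005) and Lee et al. (2019). Some care is needed because a row of $g$ can vanish when $m>1$.

**(1)** Let $X'=F(X)$ and $\xi=X'-X$. The function $\phi$ is convex, and $\langle X',DX'\rangle=\langle X,DX\rangle$. Therefore
$$\Phi(X')-\Phi(X)\ge\tfrac12\langle X',\mathcal L_XX'\rangle-\tfrac12\langle X,\mathcal L_XX\rangle=\langle g(X),\xi\rangle+\tfrac12\langle\xi,\mathcal L_X\xi\rangle\ge\tfrac{c_0}2\|\xi\|^2 .$$
The last step holds because $X'$ maximizes $\langle g(X),\cdot\rangle$ on $\mathcal S$. The Riemannian gradient at $X$ is the tangential part of $C(X)\xi$, so its norm is $O(\|\xi\|)$.

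Put $e_\ell=\lim_t\Phi(X_t)-\Phi(X_\ell)$. If some $e_\ell$ is zero, the orbit is eventually constant. Otherwise we apply the Łojasiewicz inequality to the analytic function $\Phi$ on the compact manifold $\mathcal S$. It gives $\alpha\in(0,1)$ with $e_\ell^\alpha=O(\|\operatorname{grad}\Phi(X_\ell)\|)$. Hence, for some $c>0$ and all large $\ell$,
$$e_\ell^{1-\alpha}-e_{\ell+1}^{1-\alpha}\ge(1-\alpha)e_\ell^{-\alpha}(e_\ell-e_{\ell+1})\ge c\,\|X_{\ell+1}-X_\ell\| .$$
The steps are summable, so the orbit converges. Its limit satisfies $g(X)=C(X)X$. It is therefore critical, with $D+\Lambda=C\succeq0$.

**(2)** We first show that preimages of null sets under $F$ are null. Consider the linear map on $\mathbb R^{n\times d}\times\mathbb R^n$ given by
$$(\xi,u)\mapsto\big(dg_X(\xi)-\operatorname{diag}(u)\,g(X),\ (\langle x_i,\xi_i\rangle)_i\big).$$
Its determinant is analytic in $X$. It is nonzero exactly when $g(X)$ has no zero row and $dF_X$ is invertible.

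Take $X=\mathbf 1v^\top$, where $v$ is a unit eigenvector of $H_1$ with eigenvalue $\eta$, padded with zeros. This is a fixed point with $C=(1+\eta)D\succ0$, and $dF_X=C^{-1}\mathcal M$ is invertible. Since $\mathcal S$ is connected, the determinant vanishes only on a null set. Off this set $F$ is a local diffeomorphism, which proves the claim.

Now let $X^*$ be the limit of some orbit, and suppose $\mathcal Q$ takes a positive value there. Since $\mathcal M$ is invertible, the implicit function theorem solves $g(X)=\operatorname{diag}(u)X'$ for $(X,u)$, locally uniquely, as a smooth function of $X'$ near $X^*$. Write $X=G(X')$. By continuity of $C$, any orbit that stays close enough to $X^*$ satisfies $X_\ell=G(X_{\ell+1})$.

The derivative $dG=\mathcal M^{-1}C$ is self-adjoint and positive semidefinite in the $\mathcal M$-inner product. By eq. (A.3) it has an eigenvalue below $1$. Split $T=T_-\oplus T_+$, with eigenvalues at most $\theta<1$ on $T_-\ne0$ and at least $1$ on $T_+$. Give a vector $(a,b)$ the norm $|a|+|b|$, measuring each part in the $\mathcal M$-norm. In a small chart around $X^*$, the map $G-dG$ has Lipschitz constant at most $(1-\theta)/2$.

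If two orbits stay in this chart, their differences $(a_\ell,b_\ell)$ satisfy
$$|a_\ell|-|b_\ell|\le\tfrac{1+\theta}2\big(|a_{\ell+1}|-|b_{\ell+1}|\big).$$
The differences are bounded, so iterating gives $|a_0|\le|b_0|$. The points whose orbits stay in the chart thus lie on a Lipschitz graph over $T_+$, which is a null set. Countably many such charts cover all the points $X^*$. Taking iterated preimages of their null sets proves (2).

**(3)** If $\mathcal Q$ is negative definite, eq. (A.3) gives $0\prec\mathcal M\prec D+\Lambda$ on $T$. Hence $D+\Lambda$ has positive diagonal and the point is fixed. The derivative $dF=(D+\Lambda)^{-1}\mathcal M$ has all its eigenvalues in $(0,1)$. ∎

The next lemma is the only place where $W$ must be generic.

**Lemma 1.** In case (F), almost every $W\in\mathcal W$ has the following property. If $X$ is critical and $\xi\in T$ lies in the kernel of the Hessian, then $\dot S_h=u_h\mathbf 1^\top+\mathbf 1u_h^\top$ for vectors $u_h$ with $\sum_hu_h=0$.

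*Proof.* The pairs $(W,X)$ with $X$ critical for $\Phi_W$ form a real algebraic set, hence a finite union of smooth manifolds. By Sard's theorem, almost every $W$ is a regular value of the projection from each of these manifolds to $\mathcal W$.

Fix such a $W$ and a critical point $X$. Every $\dot W\in\mathcal W$ lifts to a curve of critical pairs through $(W,X)$, with some velocity $(\dot W,\dot X)$. Since $\Phi$ is linear in $W$, differentiation gives
$$\operatorname{Hess}\Phi_W\,\dot X+\operatorname{grad}\Phi_{\dot W}(X)=0 .$$
Pairing with $\xi$ yields $\sum_h\langle\dot W_h,\dot S_h\rangle=0$.

Take $\dot W_h=(e_i-e_j)(e_i-e_j)^\top$ in one head and zero in the others. This gives $2(\dot S_h)_{ij}=(\dot S_h)_{ii}+(\dot S_h)_{jj}$. Next take $\dot W_h=e_ie_i^\top$ in all heads. This gives $\sum_h(\dot S_h)_{ii}=0$. Let $u_h$ be half the diagonal of $\dot S_h$. ∎

### Proof of Theorem 1

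By Proposition 1 it suffices to bound the rank $r$ of a second-order point $X$. In case (F), we take $W$ as in Lemma 1.

Put $B_h=X^{h\top}\hat W_hX^h$. By eq. (A.1), $B_hH_h=X^{h\top}\Lambda X^h$ is symmetric, so $B_h$ commutes with $H_h$. Rotate the coordinates within each block to make both matrices diagonal. Write $b_a$ and $\eta_a$ for their entries at column $a$.

Choose $r$ linearly independent columns of $X$. Divide them into $2m$ classes, according to their head and to whether $b_a\ge0$ or $b_a<0$. Let the class sizes be $p_1,\dots,p_{2m}$. We claim that
$$\sum_{c=1}^{2m}\binom{p_c+1}2\le n.\tag{A.4}$$

If $a\ne a'$ lie in the same class, at least one of $b_a(\eta_{a'}-\eta_a)$ and $b_{a'}(\eta_a-\eta_{a'})$ is nonnegative. For each such unordered pair, select one ordering $(a,a')$ with $b_a(\eta_{a'}-\eta_a)\ge0$. Also select $(a,a)$ for every chosen column. The $d\times d$ matrices $Y$ supported on the selected positions form a space whose dimension is the left side of eq. (A.4). They are block diagonal, with blocks $Y_h$.

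Suppose this dimension exceeds $n$. Tangency imposes $n$ linear conditions, so some $Y\ne0$ has $\xi=XY\in T$. By eq. (A.2),
$$\mathcal Q(\xi)=\sum_{a,a'}Y_{aa'}^2\,b_a(\eta_{a'}-\eta_a)+\frac\beta2\sum_{h,i,j}(\hat W_h)_{ij}(\dot S_h)_{ij}^2 .$$
Both terms are nonnegative and $\mathcal Q$ is negative semidefinite. Hence both terms vanish, and $\xi$ lies in the kernel of the Hessian. Moreover,
$$\dot S_h=X^h(Y_hH_h+H_hY_h^\top)X^{h\top}.$$

In case (S), the vanishing of the second term gives $\dot S_1=0$.

In case (F), apply Lemma 1. The vector $u_h$ lies in the range of $u_h\mathbf 1^\top+\mathbf 1u_h^\top=\dot S_h$, and so in the span of the chosen columns of head $h$. These spans are linearly independent and $\sum_hu_h=0$. Thus every $u_h$ is zero, and so is every $\dot S_h$.

In either case, independence of the chosen columns gives $Y_{aa'}\eta_{a'}+\eta_aY_{a'a}=0$ for all $a,a'$. No $\eta_a$ is zero, and for $a\neq a'$ at most one of the two positions was selected. Hence $Y=0$. This contradiction proves eq. (A.4).

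Finally, for integers $p\ge0$ and $s\ge1$,
$$\binom{p+1}2-sp+\binom s2=\tfrac12(p-s)(p-s+1)\ge0,\tag{A.5}$$
with equality when $p\in\{s-1,s\}$. Summing over the classes gives $sr-ms(s-1)\le n$ for every $s$. That is, $r\le R(n,m)$. ∎

### Proof of Theorem 2

Let $r=\min\{d,R(n,m)\}$. By Theorem 1 no larger rank survives, so it remains to attain $r$.

*Dividing the tokens.* We have $n\ge6m\ge ms(5-s)$ for every integer $s$, and $d\ge4m$. Hence $r\ge4m$. Split $r$ into $2m$ parts that all belong to $\{s-1,s\}$ for some $s$. Each part is at least $2$. Assign two parts to each head, distributing the larger parts evenly. The total in each head is then at most $\lceil r/m\rceil\le k$.

To a part $p$ we assign a group of $\binom{p+1}2$ tokens. By the equality case of eq. (A.5), this uses $sr-ms(s-1)\le n$ tokens. In each head, label one group $+$ and the other $-$.

*The attention.* Index the tokens of a group by $a\in\{1,\dots,p\}$ and by pairs $a<b$. Define the symmetric matrix $\Omega$ by
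$$y^\top\Omega y=\sum_{a<b}(y_a+y_b+\sqrt2\,y_{ab})^2 .$$
This encodes a standard extreme correlation matrix of rank $p$ (see Grone et al., 1990). The entries of $\Omega$ are nonnegative and its diagonal entries are at least $1$.

Let $0<t<1$. On a group with head $h$ and label $\pm$, set
$$W_h=\Omega\pm tI,\qquad W_{h'}=\operatorname{diag}(\Omega\mathbf 1)\pm tI\quad(h'\ne h).$$
Set all remaining entries to zero. This defines a nonnegative element of $\mathcal W$, whose energy has the form $\Phi_0+t\Phi_1$.

*The maximizers.* Every $H_h$ is negative definite, so $\Phi_0\le0$. Equality holds exactly when each group lies in the block of its own head and satisfies $x_{ab}=-(x_a+x_b)/\sqrt2$. All tokens have unit length, so this forces $x_1,\dots,x_p$ to be orthonormal. Call this nonempty set of configurations $\mathcal Z$.

On $\mathcal Z$, a group has
$$\Sigma:=\sum_{i\in\text{group}}x_ix_i^\top=\tfrac p2(\Pi+ww^\top).$$
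Here $\Pi$ projects onto the span of the $x_a$, and $w=p^{-1/2}\sum_ax_a$. Any $p$-dimensional subspace of the block and any unit vector $w$ in it can occur. The group contributes $\pm\frac12\operatorname{tr}(H_h\Sigma)$ to $\Phi_1$.

The eigenvalues of $H_h$ are distinct. A $+$ group therefore maximizes its contribution exactly when $\Pi$ projects onto the top $p$ eigenvectors and $w$ is a top eigenvector. A $-$ group uses the bottom eigenvectors. The two parts in a head sum to at most $k$, so the two subspaces are orthogonal.

Let $\mathcal Z^*$ be the set of maximizers of $\Phi_1$ on $\mathcal Z$. Unused tokens can only increase singular values. By convexity of $p\mapsto p^{3/2}$, every point of $\mathcal Z^*$ satisfies
$$\operatorname{rank}(X)\ge r,\qquad\sum_i\sigma_i>\sum_{\text{groups}}\frac{p^{3/2}}{\sqrt2}\ge\frac{r^{3/2}}{2\sqrt m}.$$
Let $\mathcal O$ be the open subset of $\mathcal S$ on which these inequalities hold.

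*The dynamics.* Any maximizer $X$ of $\Phi_0+t\Phi_1$ satisfies $\Phi_0(X)+t\Phi_1(X)\ge t\max_{\mathcal Z}\Phi_1$. Hence $\Phi_0(X)=O(t)$ and $\Phi_1(X)\ge\max_{\mathcal Z}\Phi_1$. As $t\downarrow0$, the maximizers therefore accumulate only in $\mathcal Z^*$. Fix $t$ so small that
$$\max_{\mathcal S\setminus\mathcal O}\Phi<\max_{\mathcal S}\Phi .$$
This strict inequality persists on a neighborhood of $W$ in $\mathcal W$. The neighborhood contains an open set of positive tuples, since we can add a small multiple of $\mathbf 1\mathbf 1^\top$ to each head.

For each such tuple, the inputs with $\Phi(X_0)>\max_{\mathcal S\setminus\mathcal O}\Phi$ form a nonempty open set. By Proposition 1(1), their limits lie in $\mathcal O$. Thus rank $r$ survives. If $r=R(n,m)$, eqs. (2.2) and (3.1) also give
$$\operatorname{erank}(X_\infty)>\frac{r^3}{4mn}>\frac{r^3}{(r+m+1)^2}\ge r-2m-2 .\qquad∎$$

### Proof of Theorem 3

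**(1)** We sum the Hessian over projected constant directions, as Markdahl et al. (2018) do for scalar weights. Here the projections are adapted to the spectrum of $H$.

Let $X$ be a second-order point. Fix a head and drop its index. Suppose $u=Xv_j\ne0$, where $v_j$ is the eigenvector of $H$ for $\tau=\eta_j$. By eq. (A.1), $\tau\hat Wu=\Lambda u$. The vector $f$ with $f_i=|u_i|$ therefore satisfies
$$\tau f^\top\hat Wf\ge\tau u^\top\hat Wu=f^\top\Lambda f.\tag{A.6}$$
Suppose for a contradiction that $j>\kappa_+(H)$. This means
$$\sigma:=\sum_{l<j}\frac{\eta_l-\tau}{2\eta_l-\tau}>1 .$$
Each summand is less than $1/2$, so $j-1\ge3$.

Restrict $H$ to the span of its first $j-1$ eigenvectors, and let $\tilde x_i$ be the projection of token $i$ onto this span. On it define
$$Q=\operatorname{diag}(q_l),\qquad q_l=\big(\eta_l(2\eta_l-\tau)\big)^{-1/2}.$$
Choose unit vectors $z_i$ with $Q^{1/2}\tilde x_i\in\mathbb Rz_i$, and put
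$$T_i=Q^{1/2}(I-z_iz_i^\top)Q^{1/2}H^{1/2}.$$
Then $T_i\ne0$ and $\tilde x_i^\top T_i=0$. Set $a_i=\operatorname{tr}(Q^2H^2)-2z_i^\top Q^2H^2z_i$. Expanding the traces gives
$$\operatorname{tr}(T_i^\top HT_{i'})=\tfrac12(a_i+a_{i'})+(z_i^\top QHz_{i'})^2,$$
$$\|T_i\|^2=\operatorname{tr}(Q^2H)-2z_i^\top Q^2Hz_i+(z_i^\top Qz_i)(z_i^\top QHz_i).$$

Both $q_l$ and $q_l\eta_l=(2-\tau/\eta_l)^{-1/2}$ decrease as $\eta_l$ increases. Chebyshev's sum inequality, with weights $z_{il}^2$, thus gives $(z_i^\top Qz_i)(z_i^\top QHz_i)\le z_i^\top Q^2Hz_i$. Consequently
$$a_i-\tau\|T_i\|^2\ge\operatorname{tr}\big(Q^2H(H-\tau I)\big)-z_i^\top Q^2H(2H-\tau I)z_i=\sigma-1>0 .$$
By AM–GM, $\operatorname{tr}(T_i^\top HT_{i'})>\tau\|T_i\|\|T_{i'}\|$ for all $i,i'$.

For $l<j$, let $\xi^{(l)}$ have rows $f_iT_ie_l/\|T_i\|$, padded with zeros. These are tangent vectors. Dropping the nonnegative last term of eq. (A.2), we obtain
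$$0\ge\sum_l\mathcal Q(\xi^{(l)})\ge\sum_{i,i'}\hat W_{ii'}f_if_{i'}\frac{\operatorname{tr}(T_i^\top HT_{i'})}{\|T_i\|\|T_{i'}\|}-f^\top\Lambda f>\tau f^\top\hat Wf-f^\top\Lambda f .$$
This contradicts eq. (A.6). Proposition 1(2) completes the proof of (1).

**(2)** Take $H$ diagonal and let $V_j=\operatorname{span}(e_1,\dots,e_j)$. We prove the following by induction on $j\le r$. On $2+2j(j-1)$ tokens there are a nonnegative symmetric $W$ and a critical point with negative definite Hessian whose tokens generate $V_j$ as a convex cone.

For $j=1$, take $W=I_2$ and the tokens $\pm e_1$.

*The new tokens.* Let $j\ge2$. Since $\sum_{l<j}\delta_{lj}<1$, we can choose $\vartheta\in(0,\pi/2)$ and positive numbers $\nu_1,\dots,\nu_{j-1}$ with sum $1$ such that $\nu_l\cos^2\vartheta>\delta_{lj}$. For each index $i=(l,\pm)$ with $l<j$, put
$$\pi_i=\nu_l/2,\qquad y_i^*=\pm\cos\vartheta\,e_l+\sin\vartheta\,e_j,\qquad f_i=\pm\eta_j\cos\vartheta\,e_l .$$
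Write $\bar y=\sum_i\pi_iy_i$, and consider the following function of unit vectors $y_i$:
$$\Psi(y)=\tfrac12\bar y^\top H\bar y+\sum_i\pi_i\langle f_i,y_i\rangle .$$
At $y^*$ we have $H\bar y+f_i=\eta_jy_i^*$. So $y^*$ is critical, with Hessian $\bar\xi^\top H\bar\xi-\eta_j\sum_i\pi_i|\xi_i|^2$.

Give the tangent space the $\pi$-weighted inner product. The map $\xi\mapsto H^{1/2}\bar\xi$ times its adjoint equals
$$H^{1/2}\Big(I-\sum_i\pi_iy_i^*y_i^{*\top}\Big)H^{1/2}.$$
This matrix is diagonal. Its entries are $\eta_l(1-\nu_l\cos^2\vartheta)$ for $l<j$, then $\eta_j\cos^2\vartheta$, then $\eta_l$ for $l>j$. All are less than $\eta_j$, so the Hessian is negative definite. The same holds at the mirror image of $y^*$, in which $e_j$ is replaced by $-e_j$.

*Attaching them.* By induction, $H^{-1}f_i=\sum_ac_{ia}x_a^*$ with $c_{ia}\ge0$, where $x_a^*$ are the old tokens. Add two groups of new tokens, one at $y^*$ and one at its mirror image. Use the weights $\varepsilon\pi_i\pi_{i'}$ within each group, zero between the groups, and $\varepsilon\pi_ic_{ia}$ between a new token $i$ and an old token $a$.

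The energy becomes $\Phi_{\rm old}(X)+\varepsilon\tilde\Psi(X,y)$, where $\tilde\Psi(X^*,\cdot)$ is the sum of two copies of $\Psi$. For $\varepsilon>0$ its critical points solve
$$\operatorname{grad}\Phi_{\rm old}+\varepsilon\operatorname{grad}_X\tilde\Psi=0,\qquad\operatorname{grad}_y\tilde\Psi=0 .$$
At $\varepsilon=0$ our configuration solves this system, and the Jacobian is block triangular and invertible. Hence there is a locally unique nearby solution for small $\varepsilon$. Its Hessian has the form
$$\begin{pmatrix}N_1+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon N_2+O(\varepsilon^2)\end{pmatrix},\qquad N_1,N_2\prec0,$$
which is negative definite for small $\varepsilon>0$.

The system is invariant under each reflection $e_l\mapsto-e_l$. Applying uniqueness for $l>j$ shows that all tokens lie in $V_j$. They generate $V_j$ as a cone at $\varepsilon=0$, and this is an open condition. The induction is complete.

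Any remaining tokens are placed at $e_1$, with self-weight $1$ and no other weights. The Hessian stays negative definite. The critical point therefore persists, with rank at least $r$, for all nearby symmetric $W$. These include an open set of positive matrices, and Proposition 1(3) applies. ∎

### Proof of Corollary 1

Here $\delta_{lr}=(r-l)/(d+1-l)$. Therefore
$$\sum_{l<r}\delta_{lr}\le\frac{r(r-1)}{2(d+2-r)},\qquad\sum_{l<r}\frac{\delta_{lr}}{1+\delta_{lr}}\ge\frac{r(r-1)}{2(d+r-1)} .$$
The first inequality gives $\kappa_-\ge j$. The second gives $(\kappa_+-1)(\kappa_+-2)\le2d$, so $\kappa_+\le j+2$. Since $2j^2\le4d\le n$, Theorem 3 applies. ∎

We now construct the rotation used in Theorem 4.

**Lemma 2.** There is a real skew-symmetric $K$ with $K\mathbf 1=0$ such that $U=e^{\varepsilon K}$ has the following property for all small $\varepsilon>0$. If $\Delta$ is symmetric, $\Delta\mathbf 1=0$, and $U^\ell\Delta U^{-\ell}$ has zero diagonal for all $\ell\ge0$, then $\Delta=0$.

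*Proof.* For $1\le j\le n-1$, let $u_j$ be the unit vector in the direction $(1,\dots,1,-j,0,\dots,0)$, with $j$ leading ones. These vectors form an orthonormal basis of $\mathbf 1^\perp$. For $1\le a\le\lfloor(n-1)/2\rfloor$, put
$$v_{\pm a}=(u_{2a-1}\pm\mathrm i\,u_{2a})/\sqrt2,\qquad\omega_{\pm a}=\pm4^a .$$
If $n$ is even, also put $v_0=u_{n-1}$ and $\omega_0=0$. Define $K\mathbf 1=0$ and $Kv_a=\mathrm i\omega_av_a$, and take $2\varepsilon\max_a\omega_a<\pi$.

Write $\Delta=\sum_{a,b}c_{ab}v_av_b^\top$ with $c_{ab}=c_{ba}$. With $\circ$ denoting the entrywise product, the hypothesis says that
$$\sum_{a,b}c_{ab}\,e^{\mathrm i\varepsilon\ell(\omega_a+\omega_b)}\,v_a\circ v_b=0\qquad(\ell\ge0).$$
Distinct sums $\omega_a+\omega_b$ give linearly independent sequences in $\ell$.

A nonzero sum determines the unordered pair $\{a,b\}$. Indeed, the positive sums with leading term $4^a$ are among $4^a$, $2\cdot4^a$ and $4^a\pm4^b$ with $1\le b<a$. These are distinct and lie in $[\frac34 4^a,\,2\cdot4^a]$, and these intervals are disjoint. Negative sums are symmetric. The first entry of $v_a\circ v_b$ is nonzero, so $c_{ab}=0$ unless $b=-a$.

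What remains is a linear relation among the vectors $v_a\circ\bar v_a$ with $a\ge0$. Their last nonzero entries occupy different positions, so they are independent. Hence $\Delta=0$. ∎

### Proof of Theorem 4

**(1)** Take $U$ from Lemma 2. Since $I-A=UP$, the update is $F(X)=\mathsf N(UPX)$.

Suppose $\operatorname{vol}(X)>0$ and put $Y=UPX$. The squared volume is a constant times the determinant of $PXX^\top P$ on $\mathbf 1^\perp$. Hence $\operatorname{vol}(Y)=\operatorname{vol}(X)$. The rows of $Y$ form a nondegenerate simplex with centroid $0$, so their lengths $\rho_i$ are positive. Their mean $\bar\rho$ satisfies $\bar\rho^2\le\|PX\|^2/n\le1$.

The origin divides this simplex into $n$ simplices of equal volume, one opposite each vertex. After normalization the origin is still in the relative interior, and the volume of the $i$th piece has been multiplied by $\prod_{j\ne i}\rho_j^{-1}$. By AM–GM,
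$$\frac{\operatorname{vol}(F(X))}{\operatorname{vol}(X)}=\frac{\bar\rho}{\prod_i\rho_i}\ge\bar\rho^{\,1-n}\ge1 .$$
Equality forces $\rho_i=1$ for all $i$. In that case $PX=X$ and $F(X)=UX$.

If the volume is positive and constant along the orbit of $X$, it follows that every $U^\ell X$ has unit rows. Lemma 2, applied to $\Delta=XX^\top-\frac n{n-1}P$, then shows that $X$ is a regular simplex centered at the origin.

The map $F$ is continuous on the compact forward-invariant set $\{\operatorname{vol}\ge\operatorname{vol}(X_0)\}$, and $\operatorname{vol}(X_\ell)$ converges. So the volume is constant along the orbit of every accumulation point of $(X_\ell)$. Each accumulation point therefore has Gram matrix $\frac n{n-1}P$, which proves (1).

**(2)** Let $v^*$ be the maximum volume on $\mathcal S$. A maximizer has constant volume along its orbit, so it is a centered regular simplex. We may assume $v_0<v^*$. By compactness there is $v_1\in(v_0,v^*)$ such that $\operatorname{vol}(X)>v_1$ implies $\operatorname{erank}(X)\ge n-1-\gamma$.

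On the compact set $\mathcal K=\{\operatorname{vol}\ge v_0\}$, the continuous functions $\operatorname{vol}\circ F^\ell$ increase to $v^*$. By Dini's theorem there is $L\ge1$ with $\operatorname{vol}\circ F^L>v_1$ on $\mathcal K$.

The perturbed update is continuous in $(X,E)$ near $\mathcal K\times\{0\}$. So for small $\zeta$, every composition of between $L$ and $2L$ perturbed updates maps $\mathcal K$ into $\{\operatorname{vol}>v_1\}\subset\mathcal K$. Every $\ell\ge L$ is a sum of such lengths, and (2) follows. ∎
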